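# A short proof of the convergence rate of sparse adaptive Taylor approximation for affine parametric elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chkifa, Cohen, DeVore and Schwab introduced two adaptive algorithms that select Taylor coefficients of the solution of a diffusion equation depending affinely on countably many parameters. Assuming uniform ellipticity and $\ell^p$ summability, $p<1$, of the sup norms of the terms in the diffusion coefficient, they proved that $N$ selected coefficients give uniform accuracy $O(N^{1-1/p})$. We give a short proof of their theorem, including the sparsity theorem on which it rests, with the same hypotheses and the same dependence of the constants. The main step is to expand a Neumann series into words, treating finitely many leading parameters as a single letter. This replaces the holomorphic extension, Cauchy estimates and factorial estimates of the existing proof.

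## 1 Introduction

Parametric partial differential equations arise both when the data of a model are random and when they are design variables. In either case one wants to approximate the solutions for all parameter values at once. We consider the model problem
$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,\qquad a(x,y)=\bar a(x)+\sum_{j\ge1}y_j\psi_j(x),\tag{1.1}$$
where $D\subset\mathbb R^d$ is a bounded domain, $\bar a,\psi_j\in L^\infty(D)$, $f\in H^{-1}(D)$ and $y\in U:=[-1,1]^{\mathbb N}$. We discard the trivial case $f=0$.

Two assumptions are in force throughout. The first is uniform ellipticity,
$$0<r\le a(x,y)\le R<\infty,\qquad x\in D,\ y\in U,\tag{1.2}$$
and the second is
$$(\|\psi_j\|_{L^\infty(D)})_{j\ge1}\in\ell^p(\mathbb N)\quad\text{for some }0<p\le1.\tag{1.3}$$
We set
$$s:=\frac1p-1,\qquad t:=\frac1p-\frac12,\qquad \gamma:=1-\frac rR,\qquad \delta:=\frac{R-r}{R+r}=\frac{\gamma}{2-\gamma}.$$
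Then $\gamma^2\le\delta<1$, and (1.2) gives $r\le\bar a\le R$ and
$$\sum_{j\ge1}|\psi_j|\le\bar a-r\le\gamma\bar a.\tag{1.4}$$
By the Lax–Milgram theorem, (1.1) has a unique weak solution $u(y)\in V:=H^1_0(D)$. We use the equivalent norms $\|v\|_V:=\|\nabla v\|_{L^2(D)}$ and $\|v\|_{\bar a}:=(\int_D\bar a|\nabla v|^2)^{1/2}\ge\sqrt r\,\|v\|_V$.

Let $\mathcal F$ be the set of finitely supported sequences of nonnegative integers, ordered componentwise. The Taylor coefficients of $u$ are $t_\nu=\partial^\nu u(0)/\nu!$, $\nu\in\mathcal F$. We write $\bar t_\nu:=\|t_\nu\|_{\bar a}$ and, for $\Lambda\subset\mathcal F$,
$$e(\Lambda):=\sum_{\nu\in\Lambda}\bar t_\nu^{\,2},\qquad \sigma(\Lambda):=\sum_{\nu\notin\Lambda}\bar t_\nu^{\,2}.$$
Sparsity is measured by
$$K:=\|(\bar t_\nu)\|_{\ell^p_m(\mathcal F)},\qquad\text{where}\quad \|(c_\nu)\|_{\ell^p_m(\mathcal F)}^p:=\sum_{\nu\in\mathcal F}\ \sup_{\mu\ge\nu}|c_\mu|^p.$$

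The following is the main result of Chkifa, Cohen, DeVore and Schwab [4, Theorem 4.1, Corollary 4.2, Theorem 5.2]. Their two algorithms, which have a parameter $0<\theta<1$, are recalled in §4 and §5.

**Theorem 1.1** *Assume (1.2) and (1.3). Then $K<\infty$, and for every $\varepsilon>0$ Algorithm 2 stops and returns a set $\Lambda$ with $\sigma(\Lambda)\le\varepsilon$. This set, and every set $\Lambda$ generated by Algorithm 1, satisfies*
$$\sigma(\Lambda)\le C_1K^2(\#\Lambda)^{-2t}\tag{1.5}$$
*and*
$$\sqrt r\,\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}t_\nu y^\nu\Big\|_V\le\sum_{\nu\notin\Lambda}\bar t_\nu\le\sqrt{C_1}\,K(\#\Lambda)^{-s},\tag{1.6}$$
*where $C_1$ depends only on $(r,R,\theta,t)$.*

The hardest ingredient is the finiteness of $K$, for which [4] relies on the estimates of Cohen, DeVore and Schwab [7]. There, $u$ is extended holomorphically to polydiscs and Cauchy's formula is applied with radii chosen separately for each $\nu$. The resulting bounds are summed using Stirling's formula and a theorem of [6] on sequences of the form $(|\nu|!/\nu!)\,b^\nu$. The later accounts [5, 1] also proceed through holomorphy.

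Bachmayr, Cohen and Migliorati [3] found a short real-variable proof of weighted $\ell^2$ estimates, which give better results when the supports of the $\psi_j$ overlap little. Their direct passage to $\ell^p$ needs weights with $\sum_j\rho_j|\psi_j|\le\bar a$ and $(\rho_j^{-1})\in\ell^{2p/(2-p)}$. Such weights need not exist under (1.3): for constant $\psi_j$, Hölder's inequality would force $(\psi_j)\in\ell^{2p/(2+p)}$. The general case is again reached through radii depending on $\nu$, see [3, Remark 2.1].

Our purpose is to prove all of Theorem 1.1 from elementary Hilbert space facts. The sequence of Taylor coefficients solves an equation $T=G+AT$, where $A=\sum_jA_j$ and every partial sum of the $A_j$ has norm at most $\gamma$. We expand $\sum_kA^kG$ while keeping $A_1+\dots+A_J$ together. Each term then has a small norm and a small support, and adding the terms gives an explicit bound for $K$. The same inequality $\|A\|\le\gamma$ gives the a posteriori estimate that drives the algorithms. A single counting lemma then covers both algorithms.

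Several ingredients come from earlier work. For finitely many parameters, Bachmayr and Cohen [2, §3] write the Taylor series as a Neumann series, bound it by ellipticity and count its monomials. Separating finitely many variables from a small tail is an idea of [7]. The pointwise use of (1.4) in energy estimates comes from [4, §3], see also [3, Lemma 2.1]. Bulk chasing goes back to Dörfler [9], and our counting lemma is a condensed form of the comparison argument of [4], which follows [10, 11]. The step that we have not found elsewhere is the grouped expansion in the proof of Theorem 3.1.

In §2 we recall monotone sets and a thresholding estimate. In §3 we introduce $A$ and prove sparsity and the a posteriori estimate. The two algorithms are treated in §4 and §5, and space discretization in §6.

## 2 Monotone sets

A set $\Lambda\subset\mathcal F$ is *monotone* if $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$. We allow the empty set. This property is preserved by unions and intersections. With $e_j$ the $j$-th unit sequence, the *margin* of $\Lambda$ is
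$$\mathcal M(\Lambda):=\{\nu+e_j:\ \nu\in\Lambda,\ j\ge1\}\setminus\Lambda.$$
If $\Lambda$ is monotone, so is $\Lambda\cup\mathcal M(\Lambda)$, because $\mu\le\nu+e_j$ implies $\mu\le\nu$ or $0\le\mu-e_j\le\nu$.

We apply the usual thresholding estimate of nonlinear approximation [8] to the monotone majorant of a sequence.

**Lemma 2.1** *Let $0<M:=\|(c_\nu)\|_{\ell^p_m(\mathcal F)}<\infty$. For every $\zeta>0$ there is a monotone set $\Gamma$ with*
$$\sum_{\nu\notin\Gamma}|c_\nu|^2\le\zeta\qquad\text{and}\qquad\#\Gamma\le(M^2/\zeta)^{1/(2t)}.$$

**Proof:** Define $\lambda>0$ by $\lambda^{2-p}M^p=\zeta$. The set $\Gamma:=\{\nu:\sup_{\mu\ge\nu}|c_\mu|>\lambda\}$ is monotone and has at most $(M/\lambda)^p=(M^2/\zeta)^{1/(2t)}$ elements. Outside $\Gamma$ we have $|c_\nu|^2\le\lambda^{2-p}|c_\nu|^p$, and summing gives the first bound. □

## 3 The recursion operator

Let $\mathcal H$ be the Hilbert space of square summable sequences $v=(v_\nu)_{\nu\in\mathcal F}$ in $V$, with inner product
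$$\langle v,w\rangle:=\sum_\nu\int_D\bar a\,\nabla v_\nu\cdot\nabla w_\nu.$$
We write $|\nabla v|:=(\sum_\nu|\nabla v_\nu|^2)^{1/2}$, so that $\|v\|^2=\int_D\bar a|\nabla v|^2$. For $j\ge1$, define an operator $A_j$ on $\mathcal H$ by
$$\langle A_jv,w\rangle:=-\sum_\nu\int_D\psi_j\,\nabla v_\nu\cdot\nabla w_{\nu+e_j}.$$
This is legitimate by the Riesz representation theorem, since the Cauchy–Schwarz inequality in $\nu$ gives
$$|\langle A_jv,w\rangle|\le\int_D|\psi_j|\,|\nabla v|\,|\nabla w|.\tag{3.1}$$
The operator $A_j$ shifts indices by $e_j$: the entry $(A_jv)_\nu$ is a linear function of $v_{\nu-e_j}$ if $\nu_j>0$, and is zero otherwise. From (3.1) and (1.4) we obtain
$$\|A_j\|\le b_j:=\|\psi_j/\bar a\|_{L^\infty(D)},\qquad\Big\|\sum_{j\in I}A_j\Big\|\le\gamma\quad\text{for every }I\subset\mathbb N.\tag{3.2}$$
These sums converge in operator norm, because $(b_j)\in\ell^p\subset\ell^1$.

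Let $A:=\sum_{j\ge1}A_j$, and let $G\in\mathcal H$ have the entry $u(0)$ at $\nu=0$ and zeros elsewhere. Since $\|A\|\le\gamma<1$, the sequence
$$T=(t_\nu)_{\nu\in\mathcal F}:=\sum_{k\ge0}A^kG\in\mathcal H\qquad\text{satisfies}\qquad T=G+AT.\tag{3.3}$$
Entry by entry, this says that $t_0=u(0)$ and that, for $\nu\ne0$,
$$\int_D\bar a\,\nabla t_\nu\cdot\nabla\varphi=-\sum_{j:\,\nu_j>0}\int_D\psi_j\,\nabla t_{\nu-e_j}\cdot\nabla\varphi,\qquad\varphi\in V.\tag{3.4}$$
This is the recursion by which the algorithms of [4] compute the coefficients on a monotone set. We take (3.3) as the definition of $t_\nu$. The next theorem shows that it agrees with the definition in §1.

**Theorem 3.1** *Assume (1.2) and (1.3), and choose $J\ge1$ so large that*
$$q:=\gamma^p+2\sum_{j>J}b_j^p<1.$$
*Then*
$$K^p\le\frac{\bar t_0^{\,p}}{(1-q)^{J+1}}.\tag{3.5}$$
*Moreover $u(y)=\sum_\nu t_\nu y^\nu$, absolutely in $V$ and uniformly on $U$, and $t_\nu=\partial^\nu u(0)/\nu!$.*

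**Proof:** Put $A_0:=A_1+\dots+A_J$ and $b_0:=\gamma$, so that $A=A_0+\sum_{j>J}A_j$ and $\|A_0\|\le b_0$. For a word $\omega=(\omega_1,\dots,\omega_k)$ of length $k\ge0$ in the alphabet $\{0,J+1,J+2,\dots\}$, set
$$T^\omega:=A_{\omega_1}\cdots A_{\omega_k}G,\qquad b_\omega:=b_{\omega_1}\cdots b_{\omega_k}.$$
Then $\|T^\omega\|\le\bar t_0b_\omega$, and $A^kG$ is the absolutely convergent sum of the $T^\omega$ over the words of length $k$.

Suppose that $\omega$ contains the letter $j>J$ exactly $n_j$ times. By the shift property, $T^\omega$ is supported in the monotone set
$$\Gamma_\omega:=\{\nu\in\mathcal F:\ \nu_1+\dots+\nu_J\le k,\ \ \nu_j\le n_j\text{ for all }j>J\}.$$
If $m(\omega)=\sum_{j>J}n_j$ denotes the number of nonzero letters, then
$$\#\Gamma_\omega=\binom{k+J}{J}\prod_{j>J}(1+n_j)\le\binom{k+J}{J}2^{m(\omega)}.$$

By (3.3) and the triangle inequality,
$$\bar t_\nu\le\bar t_0\sum_{\omega:\ \nu\in\Gamma_\omega}b_\omega.$$
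The right side is nonincreasing in $\nu$, because each $\Gamma_\omega$ is monotone. It therefore also bounds $\sup_{\mu\ge\nu}\bar t_\mu$. We take $p$-th powers, use $(\sum x_i)^p\le\sum x_i^p$ for $x_i\ge0$, and sum over $\nu$:
$$K^p\le\bar t_0^{\,p}\sum_\omega b_\omega^p\,\#\Gamma_\omega\le\bar t_0^{\,p}\sum_{k\ge0}\binom{k+J}{J}\Big(b_0^p+2\sum_{j>J}b_j^p\Big)^k=\frac{\bar t_0^{\,p}}{(1-q)^{J+1}}.$$
This is (3.5).

In particular $\sum_\nu\bar t_\nu\le K<\infty$, so $\tilde u(y):=\sum_\nu t_\nu y^\nu$ converges absolutely and uniformly on $U$. Multiply (3.4) by $y^\nu$, sum over $\nu\neq0$, and add the equation for $t_0$. All sums converge absolutely since $\sum_jb_j<\infty$, and we get
$$\int_D\bar a\,\nabla\tilde u(y)\cdot\nabla\varphi=f(\varphi)-\sum_{j\ge1}y_j\int_D\psi_j\,\nabla\tilde u(y)\cdot\nabla\varphi,\qquad\varphi\in V.$$
This is the weak form of (1.1), so $\tilde u=u$. Finally, restrict the series to finitely many variables and differentiate termwise at $0$ to obtain $\partial^\nu u(0)=\nu!\,t_\nu$. □

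The other consequence of (3.2) that we need is that the margin carries a fixed share of the missing energy.

**Lemma 3.2** *If $0\in\Lambda\subset\mathcal F$, then*
$$e(\mathcal M(\Lambda))\ge(1-\gamma^2)\,\sigma(\Lambda)\ge(1-\delta)\,\sigma(\Lambda).$$

**Proof:** Let $v\in\mathcal H$ equal $T$ outside $\Lambda$ and zero on $\Lambda$, so that $\|v\|^2=\sigma(\Lambda)<\infty$. If $\nu\notin\Lambda\cup\mathcal M(\Lambda)$, then $\nu\ne0$ and no $\nu-e_j$ belongs to $\Lambda$. Hence $t_\nu=(AT)_\nu=(Av)_\nu$ for such $\nu$, and
$$\sigma(\Lambda)-e(\mathcal M(\Lambda))\le\|Av\|^2\le\gamma^2\sigma(\Lambda).\qquad\square$$

## 4 Bulk chasing on the full margin

Both algorithms enlarge a finite monotone set $\Lambda\ni0$ by the same operation. Take a search set $\mathcal N\subset\mathcal F\setminus\Lambda$ such that $\Lambda\cup\mathcal N$ is monotone, and a target energy $E$. Define
$$\operatorname{BULK}(\Lambda,\mathcal N,E):=\Lambda\cup\mathcal S,$$
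where $\mathcal S\subset\mathcal N$ has least cardinality subject to $e(\mathcal S)\ge E$ and to $\Lambda\cup\mathcal S$ being monotone. Ties are broken arbitrarily. For fixed $0<\theta<1$, the first algorithm of [4] reads as follows.

**ALGORITHM 1**

Start from $\Lambda_0:=\{0\}$. For $n=0,1,\dots$:

- compute $\bar t_\nu$ on $\mathcal M_n:=\mathcal M(\Lambda_n)$ from (3.4);
- set $\Lambda_{n+1}:=\operatorname{BULK}(\Lambda_n,\mathcal M_n,\theta e(\mathcal M_n))$.

Put $\beta:=\frac14\theta(1-\theta)(1-\delta)$. We call an application of BULK *balanced* if
$$\beta\sigma(\Lambda)\le E\le e(\mathcal N)-\beta\sigma(\Lambda).\tag{4.1}$$
The first inequality makes the error decrease, and the second limits the number of new indices.

**Lemma 4.1** *A balanced application of BULK is well defined and returns a finite set. If $\Lambda_n$ is obtained from $\Lambda_0=\{0\}$ by $n\ge0$ balanced applications, then it satisfies (1.5) with*
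$$C_1:=\beta^{-1}(1-\kappa)^{-2t},\qquad\kappa:=(1-\beta)^{1/(2t)}.\tag{4.2}$$

**Proof:** Consider one application. If $\sigma(\Lambda)=0$, then $E=0$ and $\mathcal S=\emptyset$. Otherwise, let $\Gamma$ be given by Lemma 2.1 for the sequence $(\bar t_\nu)$ and $\zeta=\beta\sigma(\Lambda)$. The set $\Lambda\cup(\Gamma\cap\mathcal N)=(\Lambda\cup\Gamma)\cap(\Lambda\cup\mathcal N)$ is monotone, and
$$e(\Gamma\cap\mathcal N)\ge e(\mathcal N)-\sigma(\Gamma)\ge E.$$
Thus $\Gamma\cap\mathcal N$ is a candidate for $\mathcal S$, and
$$\#\mathcal S\le\#\Gamma\le\Big(\frac{K^2}{\beta\sigma(\Lambda)}\Big)^{1/(2t)},\qquad\sigma(\Lambda\cup\mathcal S)\le\sigma(\Lambda)-E\le(1-\beta)\sigma(\Lambda).\tag{4.3}$$

To prove (1.5) we may assume $\sigma(\Lambda_n)>0$. Let $N:=\big(K^2/(\beta\sigma(\Lambda_n))\big)^{1/(2t)}$, which is at least $1$ because $\sigma(\Lambda_n)\le K^2$. By (4.3) we have $\sigma(\Lambda_n)\le(1-\beta)^{n-k}\sigma(\Lambda_k)$ for $k<n$, so the step from $\Lambda_k$ to $\Lambda_{k+1}$ adds at most $N\kappa^{n-k}$ indices. Therefore
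$$\#\Lambda_n\le1+N(\kappa+\kappa^2+\cdots)\le\frac N{1-\kappa},$$
which is (1.5). □

**Theorem 4.2** *Assume (1.2) and (1.3). Every set generated by Algorithm 1 is finite and satisfies (1.5), with $C_1$ given by (4.2).*

**Proof:** Here $E=\theta e(\mathcal M_n)$ and $e(\mathcal N)-E=(1-\theta)e(\mathcal M_n)$. Both are at least $\beta\sigma(\Lambda_n)$ by Lemma 3.2, so Lemma 4.1 applies. □

**Corollary 4.3** *Under the same assumptions, every finite nonempty set satisfying (1.5) with this $C_1$ also satisfies (1.6). In particular, this holds for the sets of Algorithm 1.*

**Proof:** The first inequality in (1.6) follows from Theorem 3.1 and $|y^\nu|\le1$. For the second, Hölder's inequality gives
$$\sum_{\nu\notin\Lambda}\bar t_\nu\le\Big(\sum_{\nu\notin\Lambda}\bar t_\nu^{\,p}\Big)^{\frac1{2-p}}\sigma(\Lambda)^{\frac{1-p}{2-p}}\le C_1^{\frac{1-p}{2-p}}K(\#\Lambda)^{-s}.$$
It remains to note that $C_1\ge1$ and $\frac{1-p}{2-p}\le\frac12$. □

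## 5 Bulk chasing on a finite set

The margin is infinite, so the second algorithm of [4] searches only part of it. It uses any procedure SPARSE that takes a finite monotone set $\Lambda\ni0$, its coefficients and a tolerance $\eta>0$, and returns a set $\mathcal N\subset\mathcal M(\Lambda)$ with
$$\#\mathcal N<\infty,\qquad\Lambda\cup\mathcal N\text{ monotone},\qquad e(\mathcal M(\Lambda)\setminus\mathcal N)\le\eta.\tag{5.1}$$
The convergence proof uses only (5.1). For completeness, we first check that (5.1) can be achieved by truncating the variables, as proposed in [4]. Let
$$\mathcal F_L:=\{\nu\in\mathcal F:\nu_j=0\text{ for }j>L\},\qquad\tau_L:=\Big\|\sum_{j>L}|\psi_j|/\bar a\Big\|_{L^\infty(D)}.$$
By (1.3), $\tau_L\to0$ as $L\to\infty$.

**Lemma 5.1** *If $\Lambda\subset\mathcal F_L$ and $\tau_L\,e(\Lambda)\le2(1-\gamma)\eta$, then $\mathcal N:=\mathcal M(\Lambda)\cap\mathcal F_L$ satisfies (5.1).*

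**Proof:** We have $\#\mathcal N\le L\,\#\Lambda$, and $\Lambda\cup\mathcal N=(\Lambda\cup\mathcal M(\Lambda))\cap\mathcal F_L$ is monotone. The discarded set is
$$\mathcal Q:=\mathcal M(\Lambda)\setminus\mathcal N=\{\mu+e_j:\ \mu\in\Lambda,\ j>L\}.$$
If $\nu\in\mathcal Q$ and $\nu_i>0$, then $\nu-e_i$ lies in $\mathcal Q$ when $i\le L$, and in $\Lambda$ when $i>L$. Let $v$ and $z$ be the restrictions of $T$ to $\mathcal Q$ and $\Lambda$, extended by zero. By (3.3), (3.1), (1.4) and the inequality $|\nabla z||\nabla v|\le|\nabla v|^2+\frac14|\nabla z|^2$,
$$e(\mathcal Q)=\langle AT,v\rangle=\sum_{i=1}^L\langle A_iv,v\rangle+\sum_{i>L}\langle A_iz,v\rangle\le\gamma\,e(\mathcal Q)+\tfrac14\tau_L\,e(\Lambda).$$
Hence $e(\mathcal Q)\le\eta/2$. □

The condition on $\tau_L$ is that of [4, (5.1)]. The condition $\Lambda\subset\mathcal F_L$, which secures monotonicity, is not stated there. It holds automatically in the algorithm below if one always takes the least $L$ meeting the condition on $\tau_L$. Indeed, $\eta$ never increases and $e(\Lambda)$ never decreases, so this $L$ never decreases.

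We now state the second algorithm of [4], with its two nested loops written as one.

**ALGORITHM 2**

Given $\varepsilon>0$, start from $\Lambda:=\{0\}$ and $\eta:=\bar t_0$. In each pass, let $\mathcal N:=\operatorname{SPARSE}(\Lambda,\eta)$, compute $\bar t_\nu$ on $\mathcal N$ from (3.4), and carry out the first of these instructions that applies.

- (a) If $e(\mathcal N)+\eta\le(1-\delta)\varepsilon$, stop and return $\Lambda$.
- (b) If $e(\mathcal N)<\frac{4-2\theta}{1-\theta}\,\eta$, replace $\eta$ by $\eta/2$.
- (c) Otherwise, replace $\Lambda$ by $\operatorname{BULK}(\Lambda,\mathcal N,E)$, where $E:=\theta e(\mathcal N)+(2-\theta)\eta$.

In [4], the requirement $e(\mathcal S)\ge E$ in (c) appears in the equivalent form $e(\mathcal N\setminus\mathcal S)\le(1-\theta)e(\mathcal N)-(2-\theta)\eta$.

**Theorem 5.2** *Assume (1.2) and (1.3), and let SPARSE satisfy (5.1). Then Algorithm 2 stops after finitely many passes. Its output satisfies $\sigma(\Lambda)\le\varepsilon$, (1.5) and (1.6), with $C_1$ given by (4.2).*

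**Proof:** In every pass, (5.1) and Lemma 3.2 give
$$\rho:=e(\mathcal N)+\eta\ge e(\mathcal M(\Lambda))\ge(1-\delta)\sigma(\Lambda).\tag{5.2}$$
In particular, $\sigma(\Lambda)\le\varepsilon$ in case (a).

In case (c) we have $(2-\theta)\eta\le\frac{1-\theta}2e(\mathcal N)$, and so also $\eta\le e(\mathcal N)$. Therefore
$$E\ge\theta\rho,\qquad e(\mathcal N)-E\ge\frac{1-\theta}2\,e(\mathcal N)\ge\frac{1-\theta}4\,\rho.$$
By (5.2), this application of BULK is balanced. Lemma 4.1 and Corollary 4.3 now give (1.5) and (1.6) for every set that the algorithm produces.

Finally, $\rho>(1-\delta)\varepsilon$ in every pass that does not stop. A pass of type (b) then requires $\big(1+\frac{4-2\theta}{1-\theta}\big)\eta>(1-\delta)\varepsilon$ and halves $\eta$, so there are finitely many of them. A pass of type (c) lowers $\sigma(\Lambda)$ by at least $E>\theta(1-\delta)\varepsilon$, so there are finitely many of these too. □

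Theorems 3.1, 4.2 and 5.2, together with Corollary 4.3, prove Theorem 1.1. As in [4], the rates are in terms of the number of retained coefficients, not the number of boundary value problems solved.

## 6 Space discretization

The proofs are unchanged if $V$ is replaced by a closed subspace $V_h$, such as a finite element space, and $u(y)$ by its Galerkin approximation $u_h(y)$. Under (1.2) and (1.3), Theorem 1.1 therefore holds for $u_h$ with the same $C_1$, the case $u_h\equiv0$ again being trivial. Since $\|u_h(0)\|_{\bar a}\le\|f\|_{V^*}/\sqrt r$, estimate (3.5) bounds the corresponding sparsity norm by
$$K_h\le\frac{\|f\|_{V^*}}{\sqrt r}\,(1-q)^{-(J+1)/p},$$
where $J$ and $q$ do not depend on $V_h$. This recovers the bounds, uniform in $h$, of [4, Theorems 6.1 and 6.2].

## References

Numbered statements of [4] refer to the version of June 17, 2011, and those of [2, 3] to the arXiv versions.

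[1] B. Adcock, S. Brugiapaglia and C. G. Webster, *Sparse Polynomial Approximation of High-Dimensional Functions*, SIAM, 2022.

[2] M. Bachmayr and A. Cohen, *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp. 86, 701–724, 2017. arXiv:1502.03117.

[3] M. Bachmayr, A. Cohen and G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients*, ESAIM: M2AN 51, 321–339, 2017. arXiv:1509.07045.

[4] A. Chkifa, A. Cohen, R. DeVore and Ch. Schwab, *Sparse adaptive Taylor approximation algorithms for parametric and stochastic elliptic PDEs*, ESAIM: M2AN 47, 253–280, 2013.

[5] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numerica 24, 1–159, 2015.

[6] A. Cohen, R. DeVore and Ch. Schwab, *Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs*, Found. Comput. Math. 10, 615–646, 2010.

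[7] A. Cohen, R. DeVore and Ch. Schwab, *Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's*, Anal. Appl. 9, 11–47, 2011.

[8] R. DeVore, *Nonlinear approximation*, Acta Numerica 7, 51–150, 1998.

[9] W. Dörfler, *A convergent adaptive algorithm for Poisson's equation*, SIAM J. Numer. Anal. 33, 1106–1124, 1996.

[10] T. Gantumur, H. Harbrecht and R. Stevenson, *An optimal adaptive wavelet method without coarsening of the iterands*, Math. Comp. 76, 615–629, 2007.

[11] R. Stevenson, *Optimality of a standard adaptive finite element method*, Found. Comput. Math. 7, 245–269, 2007.
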